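# FLEET SIZE, EMPTY DISTANCE AND THE VALUE OF FORECASTS: AN ASYMPTOTICALLY EXACT FORMULA FOR VEHICLE REPOSITIONING ON A NETWORK

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A carrier serves $N$ equally busy terminals along a fixed network with finitely many links. The terminals are spaced according to a density $f$ that is positive and continuous on each link. Every day $k$ vehicles are released and $k$ are requested at independent random terminals, and $m$ spare vehicles are held in between. Moves take no time, and the dispatcher knows $H$ days of data, counting the present one. It is shown that the least long-run empty distance per request is asymptotic to
$$\frac{(\int\sqrt f)^2}{\pi^{3/2}\,m}\,(\log\Lambda_1+\log\Lambda_H),\qquad \Lambda_H=\max\Big\{1,\ \min\Big(N,\,m,\,\frac{m^2}{kH}\Big)\Big\},$$
as $m\to\infty$ with $\Lambda_1$ at least a fixed positive power of $m$. The minimum is taken over all dispatching policies. Thus the way the links are connected does not affect the leading term, and perfect foresight saves asymptotically one half of the empty distance. A special case determines the order and the constant of fully dynamic matching on an interval, for which the known bounds differed by a factor $\log m$.

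## INTRODUCTION

Daganzo and Smilowitz (2004) studied the transportation linear program (TLP) with random net supplies because they needed to predict the cost of repositioning empty trucks. In their application, a new TLP restores the balance of every terminal each day. On a line, the resulting distance per terminal grows as $N^{1/2}$ and depends on the shape of the region.

A carrier with spare vehicles need not restore the balance daily. It can let imbalances accumulate and partly cancel, and it can act on advance information. The quantity needed for planning is then the least long-run empty distance as a function of fleet size and forecast horizon. This is the value of a stochastic control problem whose state is the whole spatial distribution of idle vehicles. This paper finds that value to leading order for terminals on a fixed road or rail network.

The closest earlier result is due to Kanoria (2021). His fully dynamic matching model has one release and one request per period, uniformly distributed in a cube, with $m$ excess units of supply. He determined the order of the optimal distance in two or more dimensions. In one dimension he obtained a lower bound of order $(\log m)/m$ and an upper bound of order $(\log m)^2/m$. We show that the answer is asymptotic to $2\pi^{-3/2}(\log m)/m$. A different model, in which a stock of servers is depleted by random requests, was studied by Gupta et al. (2019) and Fakcharoenphol et al. (2026). The latter show that foresight is worth at most a constant factor in that model.

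The method treats time as a second coordinate, so that a plan becomes a planar flow with random sources. A similar device underlies the up-right matching problem analyzed by Leighton and Shor (1989). For static planar matching, Ajtai et al. (1984) introduced test functions that are built one scale at a time and stopped when they become too steep. Armegioiu et al. (2026) found the static constant on the torus. They reduced that problem to the control of a martingale indexed by scale, whose value solves a parabolic Monge–Ampère equation. Both ideas are used here, although no theorem from these papers is needed. Our lower bound also uses martingale penalties for unavailable information, as in Brown et al. (2010).

Three further steps are required for repositioning. The Monge–Ampère equation has to be solved for a cost that charges nothing for waiting and forbids negative stock, and this turns out to be possible in closed form. Stocks have to be kept nonnegative everywhere. Most importantly, ignorance of the future has to be priced exactly. We find that each scale whose duration exceeds the forecast horizon counts twice. A factor of two between causal and non-causal tracking of Brownian motion is classical for quadratic costs. Here it survives in a nonlinear, constrained problem.

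Section 1 defines the problem and states the formula. Section 2 develops a multilevel decomposition, which Section 3 uses to prove matching lower and upper bounds. Section 4 discusses the consequences.

## 1. BACKGROUND

### 1.1 Definitions

The network is connected and has finitely many links. Distances are measured along shortest paths. Let $f$ be a probability density with respect to length, positive and continuous on each closed link. Define the *effective length*
$$L=\Big(\int\sqrt f\Big)^2.$$
For uniform $f$, this is the total length of the network.

Lay the links end to end in any order, and label their points by cumulative probability $x\in[0,1]$. The labels at which one link ends and the next begins are called *cut points*. The length element is $w(x)\,dx$, where $w=1/f$, so $L=(\int_0^1\sqrt w\,dx)^2$. The terminals have labels $(i-\frac12)/N$, $i=1,\dots,N$. We allow $N=\infty$, in which case a random terminal is a point with density $f$.

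On each day $n$, $k$ vehicles are released and $k$ are requested. The $2k$ locations are independent, uniformly chosen terminals, and different days are independent. Let $\zeta_n$ be the signed measure of releases minus requests.

A *plan* specifies the positions $\mu_n$ of the $m$ vehicles left idle after day $n$, starting from any $\mu_0$. The cost of day $n$ is the optimum distance of the TLP with net supplies $\mu_{n-1}+\zeta_n-\mu_n$. The plan has *horizon* $H\in\{1,2,\dots,\infty\}$ if $\mu_n$ depends only on the days up to $n+H-1$ and on independent randomization. Thus $H=1$ means no forecast, and $H=\infty$ means perfect foresight. We seek
$$d^*=\inf_{\text{plans with horizon }H}\ \limsup_{T\to\infty}\frac{\mathbb E[\text{cost of days }1,\dots,T]}{kT}.$$

Plans may move idle vehicles anywhere. The value is the same if a vehicle may move only when it is assigned to a request. Indeed, its earlier moves can be postponed until then and replaced by one direct trip.

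### 1.2 The formula

Let $\Lambda_H=\max\{1,\min(N,m,m^2/(kH))\}$, with $\Lambda_\infty=1$. Logarithms are natural.

**Theorem 1: (Optimal empty distance).** Fix the network, the density $f$ and a number $\gamma>0$. As $m\to\infty$,
$$d^*=(1+o(1))\,\frac{L}{\pi^{3/2}\,m}\,(\log\Lambda_1+\log\Lambda_H),\tag{1}$$
uniformly over all $N$, $k$ and $H$ such that $\Lambda_1\ge m^\gamma$. ■

**Corollary 1: (Value of foresight).** Under the same conditions, the ratio of the optimal distances with $H=1$ and $H=\infty$ tends to 2. ■

**Corollary 2: (Fully dynamic matching).** For the uniform density on the unit interval, with $N=\infty$ and $k=H=1$, we have $d^*\sim2\pi^{-3/2}(\log m)/m$. ■

### 1.3 Units and tail bounds

By subdividing the links, $w$ can be replaced by a function that is constant on each link, with an arbitrarily small relative change in all distances. We assume this has been done. Put
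$$t=\log\Lambda_1,\qquad \delta=\frac{t^{1/2}}{(\log t)^{1/4}},\qquad R=\Big\lfloor\min\Big(N,\frac{m}{\delta\sqrt t},\frac{m^2}{2\delta tk}\Big)\Big\rfloor .$$
Stretch all lengths by $R$, so that $x\in[0,R]$. Give each vehicle the mass $v=R\sqrt t/m$, and each day the duration $\Delta=2kv^2/R$. The spare fleet then has mass $R\sqrt t$, and
$$\log R=t-O(\log t),\qquad R\le N,\qquad v\le1/\delta,\qquad \Delta\le1/\delta .$$
Moreover,
$$R=N\quad\text{or}\quad v\ge1/(2\delta)\quad\text{or}\quad \Delta\ge1/(2\delta).\tag{2}$$
The assumption $\Lambda_1\ge m^\gamma$ implies that $m$, $k$, $1/v$ and $1/\Delta$ are at most $e^{Ct}$. Here and below, $C$ and $c$ are positive constants. They may depend on the network, $f$, $\gamma$ and a small parameter $\varepsilon$ that is sent to zero last.

Points of space-time are written $y=(s,x)$, and day $n$ occurs at $s=n\Delta$. The *cost rate* of a plan is its long-run expected cost, in the new units, per unit area of the strip $\mathbb R\times[0,R]$. Multiplying it by $2\sqrt t/m$ gives the original distance per request. Theorem 1 therefore says that the optimal cost rate is
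$$(1+o(1))\,\tau_0\beta_0L\sqrt t,\qquad\text{where}\quad\tau_0=\frac1{4\pi}\Big(1+\frac{\log\Lambda_H}{t}\Big),\quad\beta_0=\frac2{\sqrt\pi}.\tag{3}$$

Let $\nu$ be the random measure with mass $v$ at each release and $-v$ at each request. We extend it to days $n\le0$ by independent simulation. Pairing the releases and requests of each day by index writes $\nu$ as a sum of independent, symmetrically distributed *pairs*.

Let $\alpha$ be the measure that spreads mass $R\Delta$ uniformly over the terminals on each day. It is a discretization of area with mesh at most 1. Then $\operatorname{Var}\nu(\varphi)\le\int\varphi^2d\alpha$. If $\varphi$ is supported on an $x$-interval of length $r\ge1$, equality holds up to a factor $1+O(r/R)$. Bernstein's inequality gives
$$\mathbb P\big(|\nu(\varphi)|>z\|\varphi\|\big)\le Ce^{-cz},\qquad\text{where }\|\varphi\|=\Big(\int\varphi^2d\alpha\Big)^{1/2}+\sup|\varphi|.\tag{4}$$
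The *norm* of a convolution kernel $F$ means $\|F(y-\cdot)\|$ at the point $y$ under consideration.

A quantity is *negligible* if it is $O(t^{-A})$ for every $A$. An event is *very rare* if its probability is $O(e^{-At})$ for every $A$.

The convolutions of $\nu$ used below are Lipschitz with constant $e^{Ct}$, apart from jumps at the deterministic times $n\Delta$ and $n\Delta+1/\delta$. Applying (4) with $z=t^2$ on a grid of $e^{Ct}$ points gives the following *uniform bound*. Outside a very rare event, such a field is at most $t^2\sup_y\|F(y-\cdot)\|+e^{-t}$ throughout any given square of side $CR$. The same argument applies to differences between its values at two points.

### 1.4 Two explicit functions

For a positive definite matrix $M(\tau,z)$, with $z\in\mathbb R^2$, write
$$\mathcal G=-\partial_\tau+\tfrac12\operatorname{tr}(MD_z^2).$$
Define $\beta$ on $(-1,1)$ by $\beta(\operatorname{erf}\theta)=\beta_0e^{-\theta^2}$, and put $g(\theta)=\theta\operatorname{erf}\theta+e^{-\theta^2}/\sqrt\pi$.

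**Lemma 1: (Price and cost functions).** Let $\tau>0$.

(a) For $z=(a,b)$ with $a>0$ and $|b|<w$, let
$$V=2\sqrt{\tau a\,w\beta(b/w)},\qquad\kappa=\partial_\tau V,\qquad M=\kappa(-D_z^2V)^{-1}.$$
Then $M$ is positive definite, $\det M=\kappa^4$ and $\mathcal GV=-2\kappa$.

(b) For $z=(I,j)$ with $I>0$, let
$$\theta=\frac{Ij}{2\tau},\qquad U=\frac{2\tau}{I}\,g(\theta),\qquad M=\frac1{2\tau}\begin{pmatrix}I^2&-Ij\\-Ij&j^2+4\tau^2/I^2\end{pmatrix}.$$
Then $\det M=1$, $U\ge|j|$, $U(\tau,I,0)=\tau\beta_0/I$ and $\mathcal GU=0$. In the coordinates $(\tau,I,\theta)$,
$$\mathcal G=-\partial_\tau+\frac1{4\tau}\big(I^2\partial_I^2+\partial_\theta^2+2\theta\partial_\theta\big).\quad■\tag{5}$$

**Proof:** (a) Since $\operatorname{erf}'\theta=\beta(\operatorname{erf}\theta)$, we have $\beta'=-2\theta$ and $\beta''=-2/\beta$. Hence $B(b)=w\beta(b/w)$ satisfies $B''=-2/B$. Differentiation gives $V_{aa}<0$ and
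$$\det D^2_zV=-\frac{\tau B''}{2a}=\frac{\tau}{aB}=\kappa^{-2}.$$
The assertions follow.

(b) The vector field $I\partial_I-j\partial_j$ annihilates $\theta$. Also, $\partial_j=(I/2\tau)\partial_\theta$, and the derivative of $\theta$ in $\tau$ is $-\theta/\tau$. The chain rule gives (5). We have $g'=\operatorname{erf}$ and $g''+2\theta g'=2g$, so (5) gives $\mathcal GU=0$. Finally, $g(\theta)=\mathbb E|\theta+Z/\sqrt2|\ge|\theta|$, where $Z$ is standard normal. ■

## 2. A MULTILEVEL DECOMPOSITION

### 2.1 Cells and kernels

Choose an integer $K$ with $\lambda=\log K\sim t^{1/10}$. Put $\ell_i=RK^{-i}$, and let $p$ be the largest integer with $\ell_{p+1}\ge1$. For $i=1,\dots,p+1$, divide the strip into nested half-open squares of side $\ell_i$. These are the *cells of level $i$*. The *anchor* of a cell is its corner with the least $s$ and $x$.

The forecast reaches a time $s_0=(H-1)\Delta$ ahead. Each level $i\le p$ is declared *one-sided* or *two-sided*:

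- For the lower bound, it is one-sided exactly when $\ell_{i+1}\ge s_0$.
- For the upper bound, it is one-sided exactly when $\ell_i>s_0$.

Put $\vartheta_i=2$ and $e_i(s)=2\cdot\mathbf 1_{s>0}$ for one-sided levels. Put $\vartheta_i=1$ and $e_i\equiv1$ for two-sided levels. Let $h_i=\vartheta_i\lambda/(4\pi t)$. Since $R/s_0=m^2/(2kt(H-1))$, either convention gives
$$\sum_{i\le p}h_i=\tau_0+o(1).\tag{6}$$

Let $\omega=\exp(-(\log t)^2)$, which is negligible. Put $r_i=\ell_{i+1}/\omega$ and $r_i'=\omega\ell_i$. Let $\chi_i(r)\in[0,1]$ be smooth, equal to 1 on $[2r_i,r_i'/2]$ and zero outside $[r_i,r_i']$. Choose it so that its first two derivatives are $O(1/r)$ and $O(1/r^2)$. We also write $\chi_i$ for $\chi_i(|y|)$, and $\nabla^\perp=(\partial_x,-\partial_s)$.

**Flow kernels.** A vector field $(I,j)$ represents a stock density $I$ and a flux $j$. Its divergence $\partial_sI+\partial_xj$ is the net supply. For positive definite $M$ with $\det M=1$, the radial fields
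$$J^+(y)=\mathbf 1_{s>0}\,\frac{y}{\pi|y|^2},\qquad J_{i,M}(y)=e_i(s)\,\frac{y}{2\pi\,y\cdot M^{-1}y}$$
both have a unit point source at the origin. Integrating their difference in the angular variable gives $J_{i,M}-J^+=\nabla^\perp\psi_{i,M}$. Here $\psi_{i,M}$ is homogeneous of degree zero and bounded by 1. For one-sided levels it vanishes on $s\le0$. The flow kernel is
$$F_{i,M}=\chi_iJ^++\nabla^\perp(\chi_i\psi_{i,M})=\chi_iJ_{i,M}+\psi_{i,M}\nabla^\perp\chi_i.\tag{7}$$
Its divergence does not depend on $M$.

**Price kernels.** For positive definite $M$, put $\kappa=(\det M)^{1/4}$ and define
$$\Gamma_{i,M}(y)=\frac\kappa{2\pi}\int_{\sqrt{y\cdot My}/\kappa}^\infty\chi_i(r)\,\frac{dr}r,\qquad F_{i,M}=e_i(s)\nabla\Gamma_{i,M}.\tag{8}$$

The two types of kernel are used separately, and the rest of this section applies to either. The matrices range over a finite set $\mathcal M$ of at most $t^C$ elements. We require $\|M^{\pm1}\|\le t^{o(1)}$ for flow kernels and $\|M^{\pm1}\|\le C$ for price kernels.

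In both cases $F=F_{i,M}$ is supported on $cr_i\le|y|\le Cr_i'$. It satisfies $|F|\le t^{o(1)}/|y|$ and, off the line $s=0$, $|\nabla F|\le t^{o(1)}/|y|^2$. Furthermore,
$$\int F\otimes F\,dy=t\,h_iM+O(t^{o(1)}).\tag{9}$$
To verify (9), first take $e_i\equiv1$. A linear change of variables reduces the calculation to the field $y/(2\pi|y|^2)$ and gives $M/(4\pi)$ per unit of $\log|y|$. The cutoff retains $\lambda-O((\log t)^2)$ such units, and its two transition zones contribute $t^{o(1)}$.

A one-sided kernel has twice the amplitude on half of the plane, so its integral is twice as large. This is the origin of the factor in Corollary 1.

### 2.2 Regular cells

For a cell $Q$ of level $i\le p$, let $\nu_Q$ be the restriction of $\nu$ to $Q$, and put $X_{Q,M}=F_{i,M}*\nu_Q$. Define
$$[X]_i=t^{-1/4}\sup|X|+t\sup_{|y-y'|\le5\ell_{i+1}}|X(y)-X(y')|.$$
Call $Q$ *regular* if the following hold for every $M\in\mathcal M$.

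(i) For $Q$ and each neighboring cell $Q'$ of the same level, the contribution of any interval of days to $X_{Q,M}$ or $X_{Q',M}$ has $[\,\cdot\,]_i\le1$.

(ii) Over the anchors of the $K^2$ children of $Q$, the average of $X_{Q,M}$ has size at most $1/t$. The average of $X_{Q,M}\otimes X_{Q,M}$ is within $t^{1/20}$ of $th_iM$.

Regularity concerns all matrices at once. It can therefore be used when the matrix of a cell is chosen as a function of $\nu$.

**Lemma 2: (Cells are regular).** The probability that a given cell is irregular is negligible, uniformly over cells. ■

**Proof:** It suffices to consider one cell and one matrix.

If $|y-y'|\le5\ell_{i+1}$, then $\|F(y-\cdot)-F(y'-\cdot)\|\le t^{o(1)}\omega^{1/2}$. To see this, use the bound on $F$ between the two discontinuity lines and the bound on $\nabla F$ elsewhere. By the uniform bound, the second term of $[X_{Q,M}]_i$ is negligible outside a very rare event.

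For the first term, cover the support by $O(K^2)$ grid points of spacing $\ell_{i+1}$. The kernel has norm $t^{1/20+o(1)}$. Apply (4) with $z=t^{1/6}$, and note that $K^2e^{-cz}$ is negligible. It follows that $[X_{Q,M}]_i\le1/2$ except with negligible probability.

The daily contributions are independent and symmetric. Lévy's maximal inequality therefore gives the same bound for all initial intervals of days, with at most twice the failure probability. Taking differences proves (i).

For (ii), the field has mean zero and fourth moments at most $t^C$. All but a fraction $O(\omega)$ of the anchors lie farther than $Cr_i'$ from $\partial Q$. At those anchors the covariance is given by (9), because replacing $dy$ by $d\alpha$ and subtracting daily means changes it by at most $t^{o(1)}$. Values whose times differ by more than $Cr_i'$ are independent. Both averages thus have variance at most $t^C\omega$, and Chebyshev's inequality applies. ■

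### 2.3 States

Each cell $Q$ receives a state $z(Q)\in\mathbb R^2$. Each level receives a clock value, with $\tau_{i+1}=\tau_i-h_i$. The following data are specified in each application:

- $\tau_1$ and the states at level 1;
- a set $\mathcal D$ of pairs $(\tau,z)$;
- one of the matrix functions $M(\tau,z)$ of Lemma 1.

The set $\mathcal M$ contains a $1/t$-net of the values of this function on $\mathcal D$.

***Multilevel algorithm.*** For $i=1,\dots,p$:

Step 1: A cell $Q$ of level $i$ is *active* if $(\tau_i,z(Q))\in\mathcal D$ and its parent, if any, is active. An active cell is given the matrix $M(Q)\in\mathcal M$ nearest to $M(\tau_i,z(Q))$, and the field $X_Q=X_{Q,M(Q)}$.

Step 2: Let $X_i$ be the sum of the fields of all cells of level $i$. Give each child $Q'$ of $Q$ the state
$$z(Q')=z(Q)+t^{-1/2}X_i(\text{anchor of }Q').\quad■$$

Inactive cells have zero field in the lower bound and use $M=\mathrm{Id}$ in the upper bound. In the lower bound, the field of an irregular active cell may also be restricted to an initial interval of its days.

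Choose a uniform point in a cell of level 1, independently of $\nu$. Let $Q_i$ be its cell of level $i$, and put $Z_i=z(Q_i)$. Let $\iota$ be the first level at which $Q_i$ is inactive or irregular, with $\iota=p+1$ if there is none. By Lemma 2, the probability that some $Q_i$ is irregular is negligible.

**Lemma 3: (Evolution across levels).** Suppose that the derivatives of $\Phi(\tau,z)$ up to order three are at most $t^{o(1)}$ within distance $t^{-1/5}$ of $\mathcal D$. For $i<\iota$, we have $|Z_{i+1}-Z_i|\le4t^{-1/4}$ and
$$\mathbb E\big[\Phi(\tau_{i+1},Z_{i+1})-\Phi(\tau_i,Z_i)\mid\nu,Q_i\big]=h_i\big(\mathcal G\Phi(\tau_i,Z_i)+O(t^{-1/21})\big).\quad■\tag{10}$$

**Proof:** At most four cells contribute to $X_i$ at any point, so (i) bounds the increment. Neighbors of $Q_i$ affect only a fraction $O(\omega)$ of its children's anchors. By (ii), the increment thus has conditional mean $O(t^{-3/2})$ and second-moment matrix $h_i(M(\tau_i,Z_i)+O(t^{-1/20}))$. Now use Taylor's formula. The expected remainder is at most $h_it^{-1/4+o(1)}$. ■

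## 3. MATCHING BOUNDS

### 3.1 A lower bound for all plans

**Proposition 1: (Lower bound).** Every plan with horizon $H$ has cost rate at least $(\tau_0\beta_0L-o(1))\sqrt t$. ■

**Proof:** We construct a price $u(s,x)$ for vehicles that does not depend on the plan.

*Step 1: Construction.* Use price kernels and Lemma 1(a), with the value of $w$ on the link concerned. Put $a_0=\tau_0\beta_0L$ and $\tau_1=\sum h_i$, and let
$$\mathcal D=\{0<\tau\le1,\ \ 0<a\le\varepsilon^{-2},\ \ |b|<w,\ \ V\ge\varepsilon\}.$$
This is a compact subset of the domain of $V$. Cells of level 1 within $2\ell_1$ of a cut point or an end of $[0,R]$ are declared inactive. The others start from the state $(a_0,0)$.

An active cell examines its days in order. It *accepts* a day if three conditions hold:

- All its earlier days were accepted.
- Their combined contribution to $X_{Q,M(Q)}$ has $[\,\cdot\,]_i\le1$.
- The new day's own contribution has $[\,\cdot\,]_i\le1$.

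Only accepted days enter $X_Q$. Thus $[X_Q]_i\le2$ always, and regular cells accept all their days. Let $\nu_Q'$ be the accepted part of $\nu_Q$.

With $\Gamma=\Gamma_{i,M(Q)}$, put
$$\varphi_Q(s,x)=\begin{cases}\Gamma(s,x)&\text{for a two-sided level},\\ 2\,\Gamma(s+s_0,x)\,\mathbf 1_{s+s_0\ge0}&\text{for a one-sided level}.\end{cases}$$
The price is
$$u=t^{-1/2}\sum_{Q\text{ active}}\varphi_Q*\nu_Q'.$$
A one-sided term appears at the moment when its day becomes known to the dispatcher.

*Step 2: Bounds on the gradient.* Between days, $\nabla u(y)=t^{-1/2}\sum_iX_i(y_i)$. Here $y_i=y+(s_0,0)$ for one-sided levels and $y_i=y$ otherwise, so $|y_i-y|\le\ell_{i+1}$. We claim that, for every realization,
$$\partial_su\ge-a_0,\qquad|\partial_xu|\le w.\tag{11}$$

This is clear at points where no cell contributes. Otherwise, let $Q$ be a contributing cell of the largest level $i$. For $i'<i$, the point $y_{i'}$ is within $5\ell_{i'+1}$ of the anchor of the level-$(i'+1)$ cell containing $Q$. Hence $X_{i'}(y_{i'})$ differs by $O(1/t)$ from the value used in computing $z(Q)$. Level $i$ itself contributes $O(t^{1/4})$. Consequently,
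$$(a_0,0)+\nabla u(y)=z(Q)+O(t^{-1/4}).$$
Since $(\tau_i,z(Q))$ lies in the compact set $\mathcal D$, this proves (11) for large $t$.

Let $u_n=u(n\Delta,\cdot)$. By right continuity it satisfies the second inequality in (11), and it vanishes near the ends of every link. It is therefore 1-Lipschitz on the network.

*Step 3: Duality.* Only one-sided levels make $u$ jump, and the jump at time $(n+1)\Delta$ comes from day $n+H$. All levels coarser than a one-sided level are one-sided. The states of the cells involved thus depend only on days before $n+H$.

Acceptance of that day is unchanged if its releases and requests are exchanged, whereas its contribution changes sign. The jump therefore has mean zero, given the days before $n+H$ and the plan's randomization. These data determine $\mu_n$. Measuring $\mu_n$ and $\zeta_n$ in units of mass, we obtain from (11)
$$\mathbb E\int(u_{n+1}-u_n)\,d\mu_n\ge-a_0\Delta R\sqrt t.$$

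The cost of day $n$ is at least $\int u_n\,d(\mu_{n-1}+\zeta_n-\mu_n)$. Summation by parts gives
$$\mathbb E[\text{cost of }T\text{ days}]\ge\sum_{n=1}^T\mathbb E\int u_n\,d\zeta_n-a_0\sqrt t\,RT\Delta-C_m,\tag{12}$$
where $C_m$ does not depend on $T$. Up to another such term, the sum in (12) equals $t^{-1/2}\,\mathbb E\sum_Q\nu(\varphi_Q*\nu_Q')$, taken over the active cells in the period.

*Step 4: The contribution of a cell.* Fix a cell $Q$ of level $i$, a matrix $M\in\mathcal M$ with kernel $\varphi$, and an interval of days. Let $D$ be the corresponding part of $Q$, and put $S_D=\nu(\varphi*\nu_D)$.

This is a bilinear form in the independent pairs. Terms involving two different pairs have mean zero, and are orthogonal unless they involve the same two pairs. Terms involving a single pair are independent of one another. We have $\sup|\varphi|\le C\lambda$, and every translate of $\varphi^2$ has $\alpha$-integral at most $Cr_i'^2$. It follows that
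$$\mathbb ES_D=\alpha(D)\,\varphi(0)(1+O(\omega)),\qquad\operatorname{Var}S_D\le C\alpha(D)\,r_i'^2.$$
The error $O(\omega)$ accounts for the interaction of a release with its paired request. Since $\Gamma$ is constant within distance $cr_i$ of the origin, both kinds of level give
$$\varphi(0)=\vartheta_i\Gamma(0)=2\kappa\,th_i(1+o(1)).$$

The quantity $S_D$ is additive in $D$. Every initial interval of days is a disjoint union of dyadic intervals, with at most one of each of $O(t)$ lengths. For each length, the variances sum to at most $C\ell_i^2r_i'^2$. Therefore
$$\mathbb E\max_{M\in\mathcal M}\ \max_{D\text{ initial}}|S_D-\mathbb ES_D|\le t^C\omega\,\ell_i^2.$$
This estimate covers the random matrix and the random accepted interval. Up to an error whose expectation per unit area is negligible, every active cell contributes a nonnegative amount. A regular active cell contributes $2\kappa\,th_i\ell_i^2(1+o(1))$.

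*Step 5: Summing over levels.* Within an active cell of level 1, the expected contribution to (12) per unit area is thus at least
$$\sqrt t\,\Big(\mathbb E\sum_{i<\iota}2\kappa(\tau_i,Z_i)h_i-o(1)\Big).$$
By Lemmas 1(a) and 3, this equals
$$\sqrt t\,\big(V(\tau_1,a_0,0)-\mathbb EV(\tau_\iota,Z_\iota)-o(1)\big).$$

Write $Z_\iota=(a_\iota,b_\iota)$. Since $\tau_{p+1}=0$, the sequence stops before the last level. Apart from the negligible event of meeting an irregular cell, it stops with $V<\varepsilon$ or $a_\iota>\varepsilon^{-2}$. In the latter case $V\le C\sqrt{a_\iota}\le C\varepsilon a_\iota$. We always have $a_\iota>0$, and Lemma 3 gives $\mathbb Ea_\iota=a_0+o(1)$. Hence $\mathbb EV(\tau_\iota,Z_\iota)\le C\varepsilon+o(1)$, where this $C$ does not depend on $\varepsilon$.

Average over $x$, and use (6) and (12). The cost rate divided by $\sqrt t$ is at least
$$2\sqrt{\tau_0a_0\beta_0L}-a_0-C\varepsilon-o(1)=\tau_0\beta_0L-C\varepsilon-o(1).$$
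Let $\varepsilon\to0$. ■

### 3.2 An asymptotically optimal plan

Place the links on a line, and insert at each cut point a gap whose length is the diameter of the network. Distances on this line dominate network distances, so it suffices to construct a plan on the line. The following standard rounding lets us treat vehicles as divisible.

**Lemma 4: (Rounding).** A plan on a line whose stocks are nonnegative measures of $m$ vehicles can be replaced by an integer plan with the same horizon and expected cost. ■

**Proof:** Let $G_n$ and $W_n$ be the cumulative functions of $\mu_n$ and $\zeta_n$, counted in vehicles. The cost of day $n$ is the integral of $|G_{n-1}+W_n-G_n|$ along the line. Replace every $G_n$ by $\lfloor G_n+\xi\rfloor$, using a single uniform variable $\xi\in[0,1)$. Since $W_n$ is integer-valued, the expectation of the integrand is unchanged. ■

**Proposition 2: (Upper bound).** There is a plan with horizon $H$ and cost rate at most $(\tau_0\beta_0L+o(1))\sqrt t$. ■

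**Proof:** We allow stock on the larger interval $[-3R,4R]$. At the end, stock outside $[0,R]$ is placed at the nearer endpoint, so flux outside $[0,R]$ costs nothing.

Since $\delta=o(\sqrt t)$, reserves of total mass $O(\delta R)$ are affordable. So is an additional mean absolute flux $O(\delta)$ past every point, including the cut points.

*Step 1: Smoothing the supplies.* Let $\eta_1$ be a smooth probability density supported in $[-1,1]$, and put $\eta(s,x)=\delta\,\mathbf 1_{0<s<1/\delta}\,\eta_1(x)$. Place a hub with reserve $\delta$ at the center of each unit interval of $[0,R]$.

Transfer each signed atom of $\nu$ to its hub at once. Release it from there at a constant rate during a time $1/\delta$, spreading it around its original position with density $\eta_1$. This converts the supply $\nu$ into $\eta*\nu$.

The stock of a hub is $\delta$ plus a sum of independent centered terms, each of size at most $1/\delta$, with total variance $O(1/\delta)$. By Bennett's inequality, the probability that it is negative on a given day is at most
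$$\exp(-c\delta^2\log\delta)\le\exp(-ct\sqrt{\log t}).$$
This event is very rare.

If $R=N$, the hubs are the terminals and the initial transfer is free. Otherwise, the expected absolute net mass that it carries past a point in one day is at most $C\min(\Delta/v,\sqrt\Delta)$. The first bound counts atoms, and the second uses the variance. By (2), the mean absolute flux is $O(\delta)$. The gradual release has root-mean-square flux $O(\sqrt\delta)$.

*Step 2: Two flows with divergence $\eta*\nu$.* For $\rho\ge4$, take a smooth radial cutoff $\chi$ that equals 1 on $[2,\rho]$ and vanishes outside $[1,2\rho]$. Then $\operatorname{div}(\chi J^+)=\eta^--\eta^+$, where $\eta^-$ and $\eta^+$ are probability densities on the inner and outer transition zones. We may arrange that $\eta^-\le C$ and $\eta^+\le C/\rho^2$. Put $\bar\eta(s)=\int\eta^-dx$ and
$$A^\rho=\chi J^++\Big(\eta_1(x)\int_{-\infty}^s(\delta\mathbf 1_{(0,1/\delta)}-\bar\eta)\,ds',\ \ \int_{-\infty}^x(\eta_1\bar\eta-\eta^-+\eta^+)\,dx'\Big).$$
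Then $\operatorname{div}A^\rho=\eta$, and $A^\rho$ vanishes unless $0<s<2\rho$. Moreover,
$$\sup|A^\rho|+\sup_s\int|A^\rho_1|\,dx+\sup_x\int|A_2^\rho|\,ds\le C.\tag{13}$$

The first flow uses almost no stock. Put $q=t^8$ and $\rho=R/q$, and define
$$B(s,x)=\Big(\frac1qA_1^\rho(s,x/q),\ \ A_2^\rho(s,x/q)+\int_{-\infty}^x\Big[\eta(s,x')-\frac1q\eta(s,x'/q)\Big]dx'\Big).$$
This kernel also has divergence $\eta$ and satisfies the two integral bounds in (13). Its first component has norm $O(\sqrt{t/q})$, and its second has norm at most $t^C$. Put $Y=B*\nu$.

The second flow is nearly optimal but may have negative stock. Run the multilevel algorithm with flow kernels, Lemma 1(b), $\tau_1=\varepsilon+\sum h_i$ and
$$\mathcal D=\{\varepsilon\le\tau\le1,\ \ |\log I|\le(\log t)^{2/3},\ \ |\theta|\le(\log t)^{2/3}\}.$$
A cell of level 1 starts from $(I_0,0)$, where $I_0=(1-\varepsilon)\sqrt{w/L}$ is evaluated at its anchor. Regard $I_0$ as a step function of $x$, equal to zero outside $[0,R]$. Its integral is $(1-\varepsilon+o(1))R$. Put
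$$P=\sqrt t\,(I_0,0)+A^R*\nu+\sum_{i\le p}\ \sum_{Q\text{ of level }i}\nabla^\perp(\chi_i\psi_{i,M(Q)})*\nu_Q.$$

Both $P$ and $Y$ have divergence $\eta*\nu$. Both vanish near $x=-3R$ and $x=4R$, because each day's supplies sum to zero. In any time window of length $CR$, the uniform bound gives
$$|Y_1|\le1,\qquad|Y_2|+|P|\le t^C\tag{14}$$
outside a very rare event. For $P$, apply the bound simultaneously to all cells and matrices. We work under (14) until Step 6.

*Step 3: The cost of $P$.* By (7),
$$P=\sqrt t\,(I_0,0)+\sum_iX_i+\Big(A^R-\sum_i\chi_iJ^+\Big)*\nu.$$
The last kernel has squared norm $O(p(\log t)^2+\lambda)=t^{9/10+o(1)}$. By (4), its contribution at a given point is at most $\delta/4$, except with negligible probability.

Consider the states $Z_i=(I_i,j_i)$ of a uniform point in a cell of level 1. By (5) and Lemma 3, the increments of $\log I_i$ and of $\sqrt{\tau_i}\,\theta_i$ before $\iota$ have conditional means and variances $O(h_i)$. Their size is at most $t^{-1/4+o(1)}$. Bernstein's inequality for martingales bounds the probability of stopping by leaving $\mathcal D$ by $C\exp(-c(\log t)^{4/3})$. Thus $\iota=p+1$, except with negligible probability.

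Lemmas 1(b) and 3 also give
$$\mathbb E|j_\iota|\le\mathbb EU(\tau_\iota,Z_\iota)=\tau_1\beta_0/I_0+o(1).\tag{15}$$

When $\iota=p+1$, property (i) implies that $\sqrt t\,(I_0,0)+\sum_iX_i=\sqrt t\,Z_{p+1}+O(1)$ at the point, and $I_{p+1}>0$. Outside the strip, the fields $X_i$ vanish beyond distance $r_1'$. Hence there is a set $\mathcal E$, of negligible expected relative area in every window of length $R$, outside which
$$P_1\ge-\delta/2\quad\text{and, in the strip,}\quad|P_2|\le\sqrt t\,|j_\iota|+\delta.\tag{16}$$

*Step 4: Removing negative stock.* Define
$$\Psi(s,x)=\int_{-3R}^x(P_1-Y_1+\delta)\,dx'.$$
Then $\partial_s\Psi=Y_2-P_2$, so $\Psi$ is $t^C$-Lipschitz. Its value at $x=4R$ is the constant $m_0=\sqrt t\int I_0+7\delta R$. Put
$$\Psi^*(s,x)=\min\Big(m_0,\max_{-3R\le x'\le x}\Psi(s,x')\Big),\qquad P^*=Y+(1,0)+\nabla^\perp\Psi^*.$$

The function $\Psi^*$ is $t^C$-Lipschitz, is nondecreasing in $x$, and has the same end values as $\Psi$. Therefore $P^*$ has divergence $\eta*\nu$, no flux at the ends, and nonnegative stock of total mass $m_0+7R$. Its flux is at most $t^C$, and equals $P_2$ almost everywhere on $\{\Psi^*=\Psi\}$.

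If $\Psi^*(s,x)\ne\Psi(s,x)$, then $x$ is an endpoint of an interval over which $\Psi(s,\cdot)$ has a negative increment. By (14) and (16), $\partial_x\Psi\ge1$ outside $\mathcal E$, and $\partial_x\Psi\ge-t^C$ everywhere. The section of $\mathcal E$ at time $s$ must occupy at least a fraction $t^{-C}$ of that interval.

The one-dimensional Hardy–Littlewood inequality now shows that the section of $\{\Psi^*\ne\Psi\}$ is at most $t^C$ times as large as that of $\mathcal E$. The change from $P$ to $P^*$ thus has negligible expected cost per unit area.

*Step 5: Crossing the gaps.* It remains to reduce the flux through each cut point $x_*$. Let $G(s)$ be the cumulative flux of $P^*$ there, so that
$$G(s)-G(s')=\int_{s'}^sY_2(\sigma,x_*)\,d\sigma-\Psi^*(s,x_*)+\Psi^*(s',x_*).\tag{17}$$
We claim that the oscillation of $G$ on $[s-R,s]$ is less than $\delta R$, except with negligible probability.

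The function $\Psi^0(x)=\int_{-3R}^x(\sqrt tI_0+\delta)$ increases from 0 to $m_0$. Consequently $\sup_x|\Psi^*-\Psi^0|\le\sup_x|\Psi-\Psi^0|$. Also,
$$\Psi-\Psi^0=\Big(\int_{-\infty}^x(A^R_1-B_1)\Big)*\nu+\sum_{i,Q}(\chi_i\psi_{i,M(Q)})*\nu_Q.$$
The second term is at most $t^Cr_1'=o(R)$ by the uniform bound.

The first term and the integral in (17) each have the form $\nu(\varphi)$. By (13), $\varphi$ is bounded by a constant and supported in a time interval of length $O(R)$, so $\|\varphi\|=O(R)$. By (4), each exceeds $\delta R/20$ in size with probability at most $Ce^{-c\delta}$. Since $\Psi$ and the integral in (17) are $t^C$-Lipschitz, it suffices to check $t^C$ grid points. This proves the claim.

Let $\bar G(s)$ be the average of $G$ over $[s-R,s]$. Let $D(s)$ be $G(s)-\bar G(s)$, truncated to $[-\delta R,\delta R]$. Hold a buffer $\delta R+D$ on the left of the gap and a buffer $\delta R-D$ on its right.

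The flux across the gap is then $(G-D)'$. When the claimed bound holds, it equals $\bar G'$ and has size at most $\delta$. Otherwise it is at most $t^C$. Its mean absolute value is therefore $O(\delta)$.

*Step 6: The plan.* Let $\mu_n$ consist of the stock $P_1^*$, the hub stocks and the buffers just after day $n$. Their total mass is deterministic and equals $(1-\varepsilon+o(1))R\sqrt t$. Park the rest of the fleet anywhere.

If some stock is negative, use a fixed configuration on that day instead. This and the other very rare events contribute $o(1)$ to the cost rate, since no day costs more than $e^{Ct}$.

Only two-sided levels look into the future. Including their effect on later states, they look ahead by at most the sum of their ranges $r_i'$. This sum is at most $s_0$, because $\ell_i\le s_0$ for those levels. The plan thus has horizon $H$.

The cost of each day is at most that of the fluxes described above. By (15) and (16), the cost rate is at most
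$$\frac{\sqrt t}{R}\int_0^R w\,\frac{\tau_1\beta_0}{I_0}\,dx+o(\sqrt t)=\Big(\frac{(\tau_0+\varepsilon)\beta_0L}{1-\varepsilon}+o(1)\Big)\sqrt t.$$
Apply Lemma 4 and let $\varepsilon\to0$. ■

Propositions 1 and 2 establish (3), and hence Theorem 1. Both corollaries follow by substitution.

## 4. APPLICATIONS AND CONCLUSIONS

Formula (1) can be compared directly with the static one. Consider $N$ terminals on a line with spacing $l$. Their daily net supplies have variance $\sigma^2\sim2k/N$ and covariance $-\sigma^2/(N-1)$. For normal supplies with these moments, Daganzo and Smilowitz (2004) found that daily rebalancing requires a distance asymptotic to $\sqrt{\pi/32}\,\sigma l\sqrt N$ per terminal per day.

Now provide $b=m/N$ spare vehicles per terminal, with $\max(1,\sigma)\le b\le N^C$. Without forecasts, the optimal distance per terminal per day is asymptotic to
$$\frac{\sigma^2\,l\,\log N}{\pi^{3/2}\,b}.$$
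Buffers thus turn square-root growth into logarithmic growth. They also remove the dependence on shape. Uniformly loaded corridors, rings and stars of equal total length have the same leading cost.

Forecasts have logarithmic returns. With $k=1$ and $N=\infty$, knowing the next $m$ requests and releases has no effect to leading order. Knowing the next $m^{1+a}$, for $0\le a\le1$, saves a fraction $a/2$ of the distance. Throughout the range of Theorem 1, perfect foresight is asymptotically worth as much as doubling the spare fleet.

The result is asymptotic, and no error bound is claimed for fleets of a given size. The network is held fixed as $m$ grows, so the theorem does not cover terminals that fill a planar region. Travel times and systematic imbalances between releases and requests also lie outside the model.
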